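\documentclass[10pt,conference,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{cite}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Pon}{P_{\mathrm{on}}}
\newcommand{\Poff}{P_{\mathrm{off}}}
\newcommand{\hPoff}{\widehat P_{\mathrm{off}}}
\DeclareMathOperator{\dep}{dep}

\title{Tight Bounds for Deterministic Online En-route Caching with Several Caches on a Path}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In en-route caching, a node can store a content only when a request for it passes by. A copy near the clients therefore hides requests from the caches above it. Gharaibeh, Khreishah, Khalil and Wu proved a logarithmic competitive ratio for non-preemptive en-route caching when each path has one cache, or when all caches on a path decide alike. We show that no deterministic algorithm keeps this guarantee without such a restriction, and we find the ratio that replaces it. We assume small contents, demand forecasts that are constant in time, savings per unit size and per slot in $[1,\theta]$, and caching durations of at most $T$ slots. If all copies of a content expire at a common deadline, the best deterministic ratio is $(1+o(1))\ln\theta\ln T$ as $\theta,T\to\infty$ with $\ln\ln T=o(\ln\theta)$. Two caches suffice for the lower bound. If every copy of a content lives for the same length of time, the best deterministic ratio on $n$ nodes is $\Theta(\log^2 n\log T/\log\log n)$ for $\theta=n^{\Theta(1)}$ and $2\le T\le n^{O(1)}$. For $\theta=T=n$, the two ratios are $\Theta(\log^2 n)$ and $\Theta(\log^3 n/\log\log n)$, whereas a randomized algorithm that is informed of all requests achieves $O(\log n)$ against an oblivious adversary.
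\end{abstract}

\section{Introduction}\label{sec:intro}
En-route caching lets the routers between a client and a server keep copies of what they forward. A request follows its usual route and ends at the first copy. Nothing has to be rerouted, but a cache only sees the requests that the caches below it have missed. This \emph{filter effect} is well documented in web caching hierarchies~\cite{williamson}.

Gharaibeh, Khreishah, Khalil and Wu~\cite{gkkw} proposed an online model in which providers pay for caching, and a node in return keeps each accepted copy for an agreed duration. They proved an $\Omega(\log n)$ lower bound on the competitive ratio in traffic savings, where $n$ is the number of nodes. A journal version reports the same bound~\cite{journal}. They also gave a deterministic algorithm, Cost-Reward Caching (CRC), with a logarithmic ratio. Its analysis needs the distance to the next copy to be the same online and offline. Accordingly, optimality is concluded in two cases: each path has one cache, or all nodes of a path take the same decision~\cite[Corollaries 1 and 2]{gkkw}. This leaves open whether CRC, or a better algorithm, has a logarithmic ratio when the caches on a path decide separately.

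Related admission problems suggest a positive answer. Exponential costs give logarithmic ratios for the routing of virtual circuits~\cite{aap}. The online knapsack problem with small items and value densities in $[1,\theta]$ has ratio $1+\ln\theta$~\cite{zcl}. With several knapsacks and items that stay for $1$ to $T$ slots, Sun et al.~\cite{sun} showed that the ratio is $\Theta(\log\theta T)$. In all of these problems, accepting an item never hides a later one.

Other work on cache networks addresses different questions. Offline placement is treated in~\cite{jiang}. Ioannidis and Yeh~\cite{iy} use the submodularity of the savings to design adaptive policies, and show that path replication with LRU can be arbitrarily bad. Regret against a static placement is studied in~\cite{li}. We know of no earlier superlogarithmic lower bound in the model of~\cite{gkkw}.

We show that the answer is negative for every deterministic algorithm. We consider two rules for the caching duration. Under the \emph{deadline rule}, which is the one used in the newspaper example and the simulations of~\cite{gkkw}, all copies of a content expire together. Under the \emph{fixed-length rule}, each content has a time-to-live that starts when a copy is made. Throughout, contents are small, forecasts are constant in time, savings per unit size and per slot lie in $[1,\theta]$, and durations are at most $T$. In these terms, the bound of~\cite{gkkw} is $O(\log n\theta T)$. Our results are the following.

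{\bf(1)} Under the deadline rule, a three-node path forces the ratio $(1-o(1))\ln\theta\ln T$ as $\theta,T\to\infty$ with $\ln\ln T=o(\ln\theta)$. Thus a second cache turns the sum of two logarithms into their product. For sufficiently small contents, we match this bound on every network, including its leading constant.

{\bf(2)} Under the fixed-length rule, a path of $n$ nodes forces the ratio $\Omega(\log^2 n\log T/\log\log n)$ for $\theta=n^{\Theta(1)}$ and $2\le T\le n^{O(1)}$. This is superlogarithmic even for $\theta=n$ and $T=2$, the parameters of the lower bound instance in~\cite{gkkw}.

{\bf(3)} For $\theta=n^{\Theta(1)}$ and $2\le T\le n^{O(1)}$, CRC itself has the optimal deterministic order under the deadline rule. With one additional local test, it has the optimal order under the fixed-length rule.

{\bf(4)} Under both rules, $O(\log n\theta T)$ is achievable by a randomized algorithm that is informed of all requests and faces an oblivious adversary. It is also achievable deterministically if requests may continue upstream after a hit.

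Section~\ref{sec:settings} fixes the model and Section~\ref{sec:alg} the algorithms. Section~\ref{sec:analysis} proves the lower bounds and then the upper bounds of the same order. Section~\ref{sec:ext} treats the leading constant and randomization, and Section~\ref{sec:conclusion} lists open questions.

\section{Settings and Definitions}\label{sec:settings}
This section restates the model of~\cite{gkkw} and records the properties of the savings that the proofs use. We write $\log$ for $\log_2$ and $H_T=\sum_{t=1}^T 1/t$.

\subsection{Settings}
The network has $n$ nodes and links of unit length. Node $i$ has capacity $D_i$ and is a \emph{caching node} if $D_i>0$. Content $\beta_j$ has a source $S_j$, a size $r_j$, and a routing tree rooted at $S_j$. In this tree, node $i$ has depth $b_i$ and demand $W_i\ge0$, the expected number of requests per slot from its own clients. The demand does not vary with time. We omit the index $j$ when the content is clear.

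The input is a sequence of requests, each naming a content, a node and a slot. Requests in the same slot are handled one after another. A request moves toward the source and stops at the first node that holds the content. It \emph{reaches} all nodes up to and including that one. The caching nodes that it reaches and that have no copy decide in turn, from the bottom up, whether to make one. Copies arise in no other way.

A copy made in slot $s$ cannot be evicted, and occupies $r_j$ units of capacity during
\[
I_j(s)=\{s,\dots,s+T_j(s)-1\},\qquad 1\le T_j(s)\le T.
\]
The two rules are:

{\bf(1)} \emph{Deadline rule:} $T_j(s)=e_j-s+1$, and $\beta_j$ is not requested after its deadline $e_j$.

{\bf(2)} \emph{Fixed-length rule:} $T_j(s)$ depends only on $j$.

Let $X$ be the set of nodes that hold a copy of $\beta_j$, and let $i\notin X$. Let $\E_i(X)$ be the demand in the subtree of $i$ that is not served below $i$. Let $d_i(X)$ be the distance from $i$ up to the next copy, or to the source if there is none. A new copy at $i$ has \emph{density}
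\[
\delta=\E_i(X)\,d_i(X)/r_j
\]
and earns the \emph{credit} $\delta r_jT_j(s)$. The \emph{traffic savings} $P$ of an algorithm are the sum of its credits, as in~\cite[Eq.~(1)]{gkkw}.

Put $\mu=2(\theta T+1)$. For every content, every caching node $i\ne S_j$, and every set $X$ of other caching nodes, we assume
\begin{equation}\label{eq:assume}
1\le\delta\le\theta
\qquad\text{and}\qquad
r_j\le D_i/\log\mu .
\end{equation}
In place of the first condition, \cite{gkkw} assumes $n\le \E_ib_i/(r_jT_j)\le nF$. Since $1\le d_i\le b_i\le n$, that implies ours with $\theta=nFT$. Conversely, multiplying all demands by $nT$ changes no ratio and turns ours into theirs with $F=n\theta T$. Hence the bound $O(\log nTF)$ of~\cite{gkkw} reads $O(\log n\theta T)$ here. Our lower bounds need $\theta$ to grow, as does the one in~\cite{gkkw}.

\subsection{Definitions}
An online algorithm learns the data of a content at its first request. The offline algorithm knows the whole input and obeys the same caching rules. The \emph{competitive ratio} is the supremum of $\Poff/\Pon$ over all inputs. For a randomized algorithm, the input is fixed in advance and $\Pon$ is replaced by its expectation. Our lower bounds hold even for a central algorithm that is told of every request.

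Let $\dep_X(x)$ be the depth of the first node of $X$ on the path from $x$ to the source, or $0$ if there is none. The copies in $X$ save
\[
f_j(X)=\sum_x W_x\dep_X(x)
\]
hops per slot, and
\[
f_j(X\cup\{i\})-f_j(X)=\E_i(X)\,d_i(X).
\]
Neither factor increases as $X$ grows. Thus $f_j$ is monotone and submodular, and $f_j(X)\le\sum_{i\in X}f_j(\{i\})$.

Let $X_j(\tau)$ be the set of nodes with a copy of $\beta_j$ whose interval contains $\tau$. One could also measure savings by $\widehat P=\sum_{j,\tau}f_j(X_j(\tau))$. Adding the copies of $X_j(\tau)$ in order of creation shows that $P\le\widehat P$, with equality under the deadline rule. All our results hold for both measures. In the lower bounds, we allow each online copy its full rate $f_j(\{i\})$, and the offline algorithm holds one copy of a content at a time. In the upper bounds, we compare $\Pon$ with $\hPoff$.

A small example shows what a hidden request can cost. Take the path $S-u-v$ under the deadline rule, with room for one content at $u$ and negligible demand at $v$. A copy of $\beta_1$ at $u$ saves 2 hops per slot and expires after slot 1. A copy of $\beta_2$ at $u$ saves 1 hop per slot and expires after slot 2. Both are requested at $v$ in slot 1, and $\beta_2$ is requested there again in slot 2. If $v$ stores $\beta_2$ in slot 1, then $u$ never sees the last request and saves at most 2. Otherwise $u$ can store $\beta_1$ and then $\beta_2$, and save 3. With $T$ contents the gap becomes $H_T$. We will force an algorithm to store contents at $v$, and show that this gap then multiplies the usual loss of $\ln\theta$.

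\section{Algorithms}\label{sec:alg}
We use CRC for the deadline rule and a variant of it for the fixed-length rule.

\subsection{CRC}
Let $\lambda_i(\tau)$ be the fraction of the capacity of node $i$ that is currently committed for slot $\tau$. The \emph{unit cost} of that slot is
\[
c_i(\tau)=\mu^{\lambda_i(\tau)}-1 .
\]
CRC~\cite{gkkw}, which follows the method of~\cite{aap}, makes a copy in slot $s$ exactly when its density passes the \emph{cost test}
\begin{equation}\label{eq:test}
\delta\ \ge\ \frac1{T_j(s)}\sum_{\tau\in I_j(s)}c_i(\tau).
\end{equation}
We run it with the value of $\mu$ fixed above.

\subsection{Guarded-CRC}
Under the fixed-length rule, a copy can be made from a copy above it and outlive it. Repeating this hides a content from the upper nodes for a long time. We limit such chains with a parameter $G\ge2$. A set $X$ \emph{covers} node $i$ if $i\in X$, or
\[
b_i-d_i(X)>b_i/G,
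\quad\text{or}\quad
\E_i(X)<\E_i(\emptyset)/2 .
\]
If $X$ covers $i$, so does every superset of $X$. Algorithm~\ref{alg:guard} declines a content at any covered node. Besides the values that CRC uses, a node needs only its own depth and its initial expectation $\E_i(\emptyset)$.

\begin{algorithm}
\caption{Guarded-CRC}\label{alg:guard}
\begin{algorithmic}
\STATE A request for $\beta_j$ reaches caching node $i$ in slot $s$
\STATE $X\leftarrow$ the nodes that now hold a copy of $\beta_j$
\IF{$X$ does not cover $i$ and \eqref{eq:test} holds}
\STATE Store $\beta_j$ at $i$
\STATE Add $r_j/D_i$ to $\lambda_i(\tau)$ for all $\tau\in I_j(s)$
\ENDIF
\end{algorithmic}
\end{algorithm}

\section{Performance Analysis}\label{sec:analysis}
We begin with the two lower bounds. Both use a path with the source at one end and a cache $u$ of capacity 1 next to it. The other caches are large enough to hold the entire input. Every content has size $1/M$, where $M\ge\log\mu$ is an arbitrarily large integer.

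Both also use the following step. To \emph{flood} a cache $v\ne u$ with a type of content and an integer quota $N$, the adversary requests new contents of that type at $v$ in slot 1, one at a time. It stops as soon as the algorithm has stored $NM$ of them at $v$. These $NM$ contents are the \emph{pool} of the flood.

If the quota is not met after $ZM$ requests, the adversary ends the input. The offline algorithm then saves at least $Z$ by storing these contents at $v$. The online savings are bounded independently of $Z$, because $u$ has capacity 1 and $v$ holds at most the sum of the quotas. We fix $Z$ so large that this outcome proves the claimed bound. We may therefore assume that every flood meets its quota.

The averaging over phases of increasing value below is the standard argument of~\cite{aap} and~\cite[Proposition 1]{gkkw}. The new part is the use of the pools.

\begin{proposition}\label{prop:lb1}
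Let $0<\eta\le1$, $K=8(1+\ln T)/\eta^3$ and $\theta\ge3K$. Under the deadline rule, on a three-node path with two caches, every deterministic algorithm has competitive ratio at least
\[
(1+\eta)^{-3}\,H_T\,\bigl(\ln(\theta/K)-1\bigr).
\]
\end{proposition}

\begin{proof}
The path is $S-u-v$. Put $q=1+\eta$.

\emph{Deadlines.} Let $\ell_0=0$ and $\ell_k=\min\{T,\lfloor q\ell_{k-1}\rfloor+1\}$, and let $L$ be the first index with $\ell_L=T$. Since $\ell_1=1$ and $\ell_k>q\ell_{k-1}$ for $k<L$,
\begin{equation}\label{eq:L}
L\le2+\log_qT\le2(1+\ln T)/\eta .
\end{equation}
Every integer $t$ with $\ell_{k-1}<t\le\ell_k$ satisfies $\ell_k\le qt$. Hence
\begin{equation}\label{eq:harm}
\sum_{k=1}^L\frac{\ell_k-\ell_{k-1}}{\ell_k}\ge\frac{H_T}{q}.
\end{equation}

\emph{Contents.} Put $x_p=q^p$ for $p=0,1,\dots$. A \emph{type} is a pair $(p,k)$ with $1\le k\le L$ and $K\le x_p/\ell_k\le\theta$. Its contents have deadline $\ell_k$ and demands
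\[
W_v=1/M,\qquad W_u=(x_p/\ell_k-1)/M .
\]
Their density is $1$ or $2$ at $v$, and $x_p/\ell_k-1$ or $x_p/\ell_k$ at $u$. So \eqref{eq:assume} holds. A unit of capacity at $u$ that is filled with this type in slot 1 saves at most $x_p$.

\emph{Inputs.} Phase $p$ floods $v$ with each type $(p,k)$, with quota 1. There are finitely many types. Run the phases in increasing order up to the last nonempty one, and let $z_p$ be the total size that the algorithm stores at $u$ in phase $p$. All these copies occupy slot 1, so $\sum_pz_p\le1$.

Input $\sigma_p$ consists of phases $0,\dots,p$ of this run and one more round of requests. For each type $(p,k)$, its pool is requested again at $v$ in slot $\ell_{k-1}+1$. The algorithm is deterministic, so it acts in phases $0,\dots,p$ as it does in the full run.

\emph{Savings on $\sigma_p$.} For the online algorithm, every repeated request stops at $v$ and creates no copy. Its savings are at most
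\[
A_p=\sum_{p'\le p}\Bigl(z_{p'}x_{p'}+\sum_{k:\,(p',k)\text{ a type}}2\ell_k\Bigr).
\]
The offline algorithm stores nothing during the floods. It stores each pool of phase $p$ at $u$ when that pool is requested again. Pool $(p,k)$ then fills $u$ in slots $\ell_{k-1}+1,\dots,\ell_k$, and these ranges are disjoint. This saves
\[
O_p=x_p\sum_{k:\,(p,k)\text{ a type}}\frac{\ell_k-\ell_{k-1}}{\ell_k}.
\]

\emph{Averaging.} If the ratio is $R$, then $O_p\le RA_p$ for all $p$. Give this inequality the weight $\omega_p=\eta/(qx_p)$, and note that $\sum_{p\ge p'}\omega_p\le1/x_{p'}$. For fixed $k$, the numbers $\ell_k/x_p$ over all types $(p,k)$ form a geometric sequence with ratio $1/q$ and first term at most $1/K$. With \eqref{eq:L} and $q\le2$, this gives
\[
\sum_p\omega_pA_p\le\sum_pz_p+\frac{2Lq}{\eta K}\le q .
\]
Each $k$ occurs in at least $\lfloor\log_q(\theta/K)\rfloor$ types. By \eqref{eq:harm} and $\ln q\le\eta\le1$,
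\[
\sum_p\omega_pO_p
\ge\frac{\eta H_T}{q^2}\Bigl\lfloor\log_q\frac\theta K\Bigr\rfloor
\ge\frac{H_T}{q^2}\Bigl(\ln\frac\theta K-1\Bigr).
\]
Dividing the two bounds proves the claim.
\end{proof}

In the model, the demands measure savings and the input requests trigger decisions. The bound does not depend on this separation. Suppose that the forecast requests also arrive, after the floods, and trigger decisions. Their expected number is bounded independently of $M$, and each adds at most $(\theta+2)T/M$ to the online savings. Their effect vanishes as $M\to\infty$.

Under the fixed-length rule the adversary can do more. It forces the algorithm to pass each pool down the path from cache to cache. The pool then stays hidden from $u$ for many lifetimes.

\begin{proposition}\label{prop:lb2}
Let $m,L,h$ be positive integers with $L,h\le m$ and $h$ divisible by $4$. Put
\[
n=m^{6h}+1,\qquad T=2^L,\qquad \theta=2^{m+L}m^{6h+4}.
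\]
Under the fixed-length rule, on a path of $n$ nodes with $h+1$ caches, every deterministic algorithm has competitive ratio at least $hLm/16$.
\end{proposition}

\begin{proof}
Put $B=m^6$ and $Q=m^4$. Besides $u$, there is a cache $v_t$ at depth $B^t$ for $t=1,\dots,h$.

\emph{Contents.} For $1\le p\le m$ and $1\le k\le L$, let $x_p=2^pTQB^h$ and $\ell_k=2^k$. A content of type $(p,k)$ has duration $\ell_k$. Its demand is $1/M$ at each $v_t$, $(x_p/\ell_k-h)/M$ at $u$, and zero elsewhere. Its density lies in $[x_p/\ell_k-h,\,x_p/\ell_k]$ at $u$ and in $[1,hB^t]$ at $v_t$. Since $x_m=\theta$ and $x_p/\ell_k\ge2QB^h$, condition \eqref{eq:assume} holds.

The quota of type $(p,k)$ at $v_t$ is the positive integer
\[
N_t(p,k)=\frac{x_p}{Q\ell_kB^t}.
\]
Copies of this type at $v_t$ of total size $N_t(p,k)$ save at most
\begin{equation}\label{eq:quota}
N_t(p,k)\cdot hB^t\cdot\ell_k=hx_p/Q .
\end{equation}

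\emph{Stage 1.} Phase $p$ floods $v_1$ with each type $(p,k)$, with quota $N_1(p,k)$. Run phases $1,\dots,m$, and let $z_p$ be the size stored at $u$ in phase $p$. Since $\sum_pz_p\le1$,
\[
\sum_{p=1}^m\frac1{x_p}\sum_{p'\le p}z_{p'}x_{p'}\le2 .
\]
Fix a $p$ with $\sum_{p'\le p}z_{p'}x_{p'}\le2x_p/m$. The actual input begins with phases $1,\dots,p$ only. Let $\Pi_1(k)$ be the pool of type $(p,k)$.

\emph{Stages $t=2,\dots,h$.} For each $k$, stage $t$ takes place in slot $1+(t-1)\ell_k/2$. The adversary requests the members of $\Pi_{t-1}(k)$ at $v_t$, one at a time, until the algorithm has stored $MN_t(p,k)$ of them at $v_t$. These form $\Pi_t(k)$. If $\Pi_{t-1}(k)$ is exhausted before the quota is met, the stage \emph{fails}, and there are no later stages for this $k$. The stages of the different $k$ are merged in order of time.

\emph{Online savings.} A content requested in stage $t\ge2$ was stored at $v_{t-1}$ exactly $\ell_k/2\le\ell_k-1$ slots earlier. The request therefore stops at $v_{t-1}$, and only $v_t$ can make a copy. In particular, $u$ makes no copy after stage 1. By \eqref{eq:quota}, the copies at $v_1$ save at most $\sum_{p'\le p}Lhx_{p'}/Q\le2Lhx_p/Q$. Those at each later $v_t$ save at most $Lhx_p/Q$. Thus
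\[
\Pon\le\frac{2x_p}{m}+\frac{(h+1)hLx_p}{Q}\le\frac{4x_p}{m}.
\]

\emph{Offline savings.} Suppose that stage $t$ fails for some $k$. Then all of $\Pi_{t-1}(k)$ was requested at $v_t$. Storing it there, and storing nothing else, saves at least
\[
N_{t-1}(p,k)\,B^t\ell_k=m^2x_p\ge hLx_p .
\]

Suppose that no stage fails. For each $k$, choose $M$ members of $\Pi_h(k)$. They were requested in every stage, and hence in slot $1+a\ell_k$ for each integer $0\le a<h/2$. The offline algorithm leaves every $v_t$ empty, so all these requests reach $u$. It stores the $M$ contents at $u$ for each $a$ with $h/4\le a<h/2$. These copies follow one another and fill $u$ in the slots
\[
h\ell_k/4+1,\ \dots,\ h\ell_k/2 .
\]
The ranges are disjoint for different $k$, because $\ell_{k+1}=2\ell_k$. Each pair $(k,a)$ saves $x_p$, for a total of $hLx_p/4$.

In both cases $\Poff\ge hLx_p/4\ge(hLm/16)\Pon$.
\end{proof}

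We turn to the upper bounds. From now on, $c_i(\tau)$ denotes the unit cost at the end of the input, unless we refer to a particular moment. Costs never decrease. The first lemma is the argument of~\cite{aap} and~\cite[Proposition 2 and Lemma 1]{gkkw}, repeated for our normalization.

\begin{lemma}\label{lem:cost}
CRC and Guarded-CRC respect all capacities and satisfy
$\sum_{i,\tau}D_ic_i(\tau)\le2\log\mu\cdot\Pon$.
\end{lemma}

\begin{proof}
If a new copy does not fit in some slot, the load of that slot exceeds $1-1/\log\mu$. Its unit cost then exceeds $\mu/2-1=\theta T$, so \eqref{eq:test} fails.

Since $2^x-1\le x$ on $[0,1]$, an accepted copy raises $D_ic_i(\tau)$ by at most $(c_i(\tau)+1)r_j\log\mu$ for each $\tau\in I_j(s)$. Here $c_i(\tau)$ is the cost just before the copy is made. By \eqref{eq:test}, the total increase is at most $(\delta+1)r_jT_j(s)\log\mu$. As $\delta\ge1$, this is at most $2\log\mu$ times the credit.
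\end{proof}

A node may never see the request on which the offline algorithm acts. The next lemma lets an earlier rejection account for that request.

\begin{lemma}\label{lem:stretch}
For either algorithm and each integer $\kappa\ge1$, there are numbers $y_i(\tau)\ge0$ with
\[
\sum_{i,\tau}D_iy_i(\tau)\le2\kappa H_T\log\mu\cdot\Pon
\]
and the following property. If a copy of $\beta_j$ of density $\delta$ fails the cost test at node $i$ in slot $s$, then $\delta\le y_i(\tau)$ whenever $s\le\tau<s+\kappa T_j(s)$.
\end{lemma}

\begin{proof}
With costs taken to be zero before the first slot, put
\[
y_i(\tau)=\sum_{t=1}^{\kappa T}\frac{c_i(\tau-t+1)}{\lceil t/\kappa\rceil}.
\]
The coefficients sum to $\kappa H_T$, so Lemma~\ref{lem:cost} gives the inequality.

Let $a=\lceil(\tau-s+1)/\kappa\rceil$. Then $a\le T_j(s)$ and $s+a-1\le\tau$. At the moment of the test, every existing copy began in slot $s$ or earlier, so the costs are non-increasing from slot $s$ on. Their average over $I_j(s)$ exceeds $\delta$. Hence so does their average over $s,\dots,s+a-1$, and this remains true of the final costs. Each of these $a$ slots has a coefficient of at least $1/a$ in $y_i(\tau)$.
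\end{proof}

\begin{proposition}\label{prop:crc}
Under the deadline rule and \eqref{eq:assume}, CRC has competitive ratio at most $1+2H_T\log\mu$ on every network.
\end{proposition}

\begin{proof}
Let $X_j(\tau)$ and $X_j^*(\tau)$ be the online and offline sets of copies, and let $i\in X_j^*(\tau)\setminus X_j(\tau)$. Consider the first request for $\beta_j$ that starts in the subtree of $i$. It occurs in a slot $s\le\tau$. The subtree contains no copy before this request, so it reaches $i$ in the online run. CRC rejected it, because an accepted copy would still be present in slot $\tau$.

The online copies that existed at that moment all belong to $X_j(\tau)$. By submodularity and Lemma~\ref{lem:stretch} with $\kappa=1$, adding $i$ to $X_j(\tau)$ increases $f_j$ by at most $r_jy_i(\tau)$. Therefore
\[
f_j(X_j^*(\tau))\le f_j(X_j(\tau))+\sum_{i\in X_j^*(\tau)}r_jy_i(\tau).
\]
Summing over $j$ and $\tau$ and using the offline capacity constraints gives
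\begin{equation}\label{eq:dual}
\hPoff\le\Pon+\sum_{i,\tau}D_iy_i(\tau).
\end{equation}
Lemma~\ref{lem:stretch} bounds the last sum.
\end{proof}

For Guarded-CRC we also have to bound what is lost at covered nodes.

\begin{lemma}\label{lem:cover}
(a) If $X$ does not cover $i$, then $\E_i(X)d_i(X)\ge f_j(\{i\})/4$.
(b) If $X$ covers every node of a set $Y$ of caching nodes, then $f_j(Y)\le2Gf_j(X)$.
\end{lemma}

\begin{proof}
For (a), we have $\E_i(X)\ge\E_i(\emptyset)/2$ and $d_i(X)\ge(1-1/G)b_i\ge b_i/2$.

For (b), let $\phi_X(t)$ be the total demand of the nodes $x$ with $\dep_X(x)>t$, so that $f_j(X)=\int_0^\infty\phi_X(t)\,dt$. The nodes counted by $\phi_Y(t)$ form a disjoint union of subtrees, each rooted at some $i\in Y$ with $b_i>t$. In each of the three cases of covering, at least half of the demand in the subtree of $i$ has $\dep_X>b_i/G$. Hence $\phi_Y(t)\le2\phi_X(t/G)$, and we integrate over $t$.
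\end{proof}

\begin{proposition}\label{prop:guard}
Let $\kappa=2+\lfloor\log_Gn\rfloor$. Under the fixed-length rule and \eqref{eq:assume}, Guarded-CRC has competitive ratio at most
\[
8G(\kappa+1)+8\kappa H_T\log\mu
\]
on every network.
\end{proposition}

\begin{proof}
Let $\beta_j$ have duration $\ell$, and let $i\in X_j^*(\tau)$. We first show that, in the online run, a request for $\beta_j$ reaches $i$ in some slot $s$ with
\begin{equation}\label{eq:recent}
s\le\tau<s+\kappa\ell .
\end{equation}
The request that created the offline copy occurs fewer than $\ell$ slots before $\tau$. If it does not reach $i$ online, it stops at a copy at a node $w_1$ below $i$. That copy was created by an earlier request, fewer than $\ell$ slots before. If this request does not reach $i$ either, it stops at a copy at a node $w_2$ strictly between $w_1$ and $i$. Node $w_1$ was not covered when it made its copy, so $b_{w_2}\le b_{w_1}/G$. Continue in this way. Depths lie in $[1,n]$, so we meet at most $\kappa-1$ copies before we find a request that reaches $i$. This proves \eqref{eq:recent}.

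Let $Y_j(\tau)$ consist of those $i\in X_j^*(\tau)$ that are covered by the online copies just after they handle this request. Any other $i\in X_j^*(\tau)$ was uncovered and failed the cost test. For such a node, Lemmas~\ref{lem:stretch} and~\ref{lem:cover}(a) give $f_j(\{i\})\le4r_jy_i(\tau)$. Using the offline capacity constraints and Lemma~\ref{lem:stretch} again,
\[
\hPoff\le\sum_{j,\tau}f_j(Y_j(\tau))+8\kappa H_T\log\mu\cdot\Pon .
\]

Let $X_j^+(\tau)$ be the set of nodes at which an online copy of $\beta_j$ was made in the $(\kappa+1)\ell$ slots ending with $\tau$. By \eqref{eq:recent}, it covers every node of $Y_j(\tau)$. Lemma~\ref{lem:cover}(b) gives
\[
f_j(Y_j(\tau))\le2G\sum_{w\in X_j^+(\tau)}f_j(\{w\}).
\]
An online copy at $w$ is counted for $(\kappa+1)\ell$ values of $\tau$. Its credit is at least $\ell f_j(\{w\})/4$, by Lemma~\ref{lem:cover}(a). Hence
\begin{equation}\label{eq:covered}
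\sum_{j,\tau}f_j(Y_j(\tau))\le8G(\kappa+1)\Pon,
\end{equation}
which completes the proof.
\end{proof}

We now combine the bounds. In both corollaries, $\theta=n^{\Theta(1)}$, $2\le T\le n^{O(1)}$, and the ratio is the worst case over $n$-node networks and inputs satisfying \eqref{eq:assume}. The lower bound networks are padded to $n$ nodes with nodes that have no cache and no demand.

\begin{corollary}\label{cor:deadline}
In this range, the optimal deterministic ratio under the deadline rule is $\Theta(\log n\log T)$. CRC attains it.
\end{corollary}

\begin{proof}
Use Proposition~\ref{prop:lb1} with $\eta=1$, and Proposition~\ref{prop:crc}.
\end{proof}

\begin{corollary}\label{cor:fixed}
In this range, the optimal deterministic ratio under the fixed-length rule is $\Theta(\log^2n\log T/\log\log n)$. Guarded-CRC with $G=\log\mu$ attains it.
\end{corollary}

\begin{proof}
Proposition~\ref{prop:guard} gives the upper bound, since $\kappa=O(\log n/\log\log n)$. In Proposition~\ref{prop:lb2}, take $m=\lfloor\frac14\log\theta\rfloor$ and $L=\min\{m,\lfloor\log T\rfloor\}$. Let $h$ be the largest multiple of 4 with $m^{6h+4}\le\min\{n,\sqrt\theta\}$. For large $n$ we have $4\le h\le m$, and the instance respects the given $n$, $\theta$ and $T$. Finally, $m=\Theta(\log n)$, $L=\Theta(\log T)$ and $h=\Theta(\log n/\log\log n)$.
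\end{proof}

\section{Extensions}\label{sec:ext}
Two further algorithms show that the leading constant of Proposition~\ref{prop:lb1} is correct, and that neither lower bound extends to randomized algorithms.

\subsection{Sliced-CRC}
Fix $0<\eta\le1$, and put $q=1+\eta$ and $\gamma=\eta+\ln(1+T/\eta)$. Divide each cache into slices $a=0,\dots,\lfloor\log_q\theta\rfloor$, with weights $g_0=q$ and $g_a=\eta$ for $a\ge1$. Since $\ln q\ge\eta/q$, the total weight is $\Gamma\le q(1+\ln\theta)$. Slice $a$ of node $i$ has capacity $D_{i,a}=g_aD_i/\Gamma$, its own relative load $\lambda_{i,a}$, and unit cost
\[
c_{i,a}(\tau)=\eta\bigl(e^{\gamma\lambda_{i,a}(\tau)}-1\bigr).
\]
Sliced-CRC puts a copy of density $\delta$ into any one slice $a$ with $q^a\le\delta$ whose average cost over $I_j(s)$ is at most 1. If there is no such slice, it rejects the copy.

\begin{proposition}\label{prop:slice}
Under the deadline rule and \eqref{eq:assume}, if all sizes also satisfy $r_j\le\eta^2D_i/(\gamma\Gamma)$, Sliced-CRC has competitive ratio at most $1+q^3\gamma(1+\ln\theta)$ on every network.
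\end{proposition}

\begin{proof}
The size condition gives $\gamma r_j/D_{i,a}\le\eta$. A slot in which a copy does not fit thus has cost above $\eta(e^{\gamma-\eta}-1)=T$, and the slice refuses the copy. So the capacities are respected.

We have $e^x-1\le qx$ on $[0,\eta]$. An accepted copy therefore raises $D_{i,a}c_{i,a}(\tau)$ by at most $(c_{i,a}(\tau)+\eta)q\gamma r_j$, in terms of the cost at that moment. Over $I_j(s)$ this adds up to at most $q^2\gamma r_jT_j(s)$. The credit is at least $q^ar_jT_j(s)$, so
\begin{equation}\label{eq:slicecost}
\sum_{i,a}q^aD_{i,a}\sum_\tau c_{i,a}(\tau)\le q^2\gamma\Pon .
\end{equation}

Let $U_{i,a}$ be the union of the intervals of the copies that node $i$ rejected with density at least $q^a$. As in Lemma~\ref{lem:stretch}, every $\tau\in U_{i,a}$ is the right end of an interval on which $c_{i,a}$ has average at least 1. Take such an interval for the largest $\tau\in U_{i,a}$, then for the largest element to the left of that interval, and so on. This is the covering argument of the rising sun lemma. The intervals are disjoint and cover $U_{i,a}$, so $|U_{i,a}|\le\sum_\tau c_{i,a}(\tau)$.

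Put $y_i(\tau)=\sum_{a:\,\tau\in U_{i,a}}g_aq^a$. Since $\sum_{a\le a'}g_aq^a=q^{a'+1}$, a rejected copy has $\delta\le y_i(\tau)$ throughout its interval. This is the only property of $y$ that was used to derive \eqref{eq:dual}, so \eqref{eq:dual} holds here too. By \eqref{eq:slicecost},
\[
\sum_{i,\tau}D_iy_i(\tau)=\Gamma\sum_{i,a}q^aD_{i,a}|U_{i,a}|\le\Gamma q^2\gamma\Pon .\qedhere
\]
\end{proof}

Letting $\eta$ tend to zero slowly in Propositions~\ref{prop:lb1} and~\ref{prop:slice} gives the following.

\begin{corollary}\label{cor:sharp}
Let $\theta,T\to\infty$ with $\ln\ln T=o(\ln\theta)$. Under the deadline rule and for sufficiently small contents, the optimal deterministic ratio is $(1+o(1))\ln\theta\ln T$. This holds over all networks, and already over three-node paths.
\end{corollary}

\subsection{Sampled-CRC}
Our adversaries need to know which contents the lower caches have stored. Random sampling denies them this knowledge. We use a deterministic filter followed by random selection, a scheme known from call control~\cite{lmpr}.

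Sampled-CRC is informed of every request, including those that stop early. It simulates Guarded-CRC with $G=2$ and capacities $D_i\log\mu$. In the simulation, every request continues to the source, and every caching node on its path without a copy may make one. Put
\[
\nu=1+\log(n^2\theta),\qquad \pi=1/(2\nu+4\log\mu).
\]
Each simulated copy is \emph{marked} independently with probability $\pi$. A marked copy is actually made if the real request reaches its node and the copy fits.

\begin{proposition}\label{prop:rand}
Under either rule and \eqref{eq:assume}, Sampled-CRC has competitive ratio at most $80/\pi=O(\log n\theta T)$ on every network, against an oblivious adversary.
\end{proposition}

\begin{proof}
Let $P'$ be the savings of the simulation, which does not depend on the marks. Lemma~\ref{lem:cost}, applied with the enlarged capacities, gives $\sum_{i,\tau}D_ic_i(\tau)\le2P'$.

Consider an offline copy made at $i$ in slot $s$. In the simulation, the same request reaches $i$. If $i$ is uncovered after handling it, the cost test failed, and Lemma~\ref{lem:cover}(a) gives
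\[
f_j(\{i\})\,T_j(s)\le4r_j\sum_{\tau\in I_j(s)}c_i(\tau).
\]
These copies contribute at most $4\sum_{i,\tau}D_ic_i(\tau)\le8P'$ to $\hPoff$. Under the fixed-length rule, the covered ones contribute at most $32P'$, by the derivation of \eqref{eq:covered} with $\kappa=1$. Under the deadline rule, the covering copies remain until the deadline, and Lemma~\ref{lem:cover}(b) gives the bound $4P'$. Thus $\hPoff\le40P'$.

Next, take two simulated copies of one content that are present together, at a node $w$ and at a descendant $w'$. The later one was made at an uncovered node. Hence $b_{w'}\ge2b_w$ or $\E_{w'}(\emptyset)\le\E_w(\emptyset)/2$. In both cases the quantity $b_ir_j/\E_i(\emptyset)$ at least doubles from $i=w$ to $i=w'$. By \eqref{eq:assume} it lies in $[1/\theta,n^2]$. So a path to the source carries at most $\nu$ simulated copies of a content at any moment.

Fix a simulated copy at node $i$ and condition on its being marked. Real copies are marked simulated copies, so the request stops below $i$ with probability at most $\pi\nu$. Since $r_j\le D_i/2$, the copy fits unless the other marked copies present at $i$ have total size above $D_i/2$. Their expected size is at most $\pi D_i\log\mu$, so Markov's inequality bounds this probability by $2\pi\log\mu$. The two probabilities add up to $1/2$.

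Each simulated copy is therefore made with probability at least $\pi/2$. By submodularity, its real credit is at least its simulated credit. The expected savings are at least $\pi P'/2\ge\pi\hPoff/80$.
\end{proof}

The first two paragraphs of this proof also apply with the true capacities, where the term $8P'$ becomes $8\log\mu\cdot P'$. Thus, if the protocol lets requests continue upstream after a hit and create copies there, Guarded-CRC with $G=2$ is deterministic and has ratio at most $32+8\log\mu$ under both rules.

\section{Conclusion}\label{sec:conclusion}
The logarithmic guarantee of~\cite{gkkw} cannot be extended to general networks by any deterministic algorithm. For small contents, constant forecasts and $\theta=T=n$, the best ratio is $\Theta(\log^2n)$ with common deadlines and $\Theta(\log^3n/\log\log n)$ with fixed-length durations. Hidden requests cause the extra factors, since forwarding hits removes them. We have not determined the leading constant under the fixed-length rule, nor the randomized ratio for arbitrary duration functions or time-varying demands.

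\begin{thebibliography}{10}

\bibitem{williamson}
C.~Williamson, ``On filter effects in web caching hierarchies,'' \emph{ACM Trans. Internet Technology}, vol.~2, no.~1, 2002.

\bibitem{gkkw}
A.~Gharaibeh, A.~Khreishah, I.~Khalil, and J.~Wu, ``Asymptotically-optimal incentive-based en-route caching scheme,'' arXiv:1404.4639, 2014.

\bibitem{journal}
A.~Gharaibeh, A.~Khreishah, I.~Khalil, and J.~Wu, ``Distributed online en-route caching,'' \emph{IEEE Trans. Parallel and Distributed Systems}, 2016.

\bibitem{aap}
B.~Awerbuch, Y.~Azar, and S.~Plotkin, ``Throughput-competitive on-line routing,'' in \emph{Proc. IEEE FOCS}, 1993.

\bibitem{zcl}
Y.~Zhou, D.~Chakrabarty, and R.~Lukose, ``Budget constrained bidding in keyword auctions and online knapsack problems,'' in \emph{Proc. WINE}, 2008.

\bibitem{sun}
B.~Sun, L.~Yang, M.~Hajiesmaili, A.~Wierman, J.~C.~S. Lui, D.~Towsley, and D.~H.~K. Tsang, ``The online knapsack problem with departures,'' \emph{Proc. ACM Meas. Anal. Comput. Syst.}, vol.~6, no.~3, 2022.

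\bibitem{jiang}
A.~Jiang and J.~Bruck, ``Optimal content placement for en-route web caching,'' in \emph{Proc. IEEE NCA}, 2003.

\bibitem{iy}
S.~Ioannidis and E.~Yeh, ``Adaptive caching networks with optimality guarantees,'' in \emph{Proc. ACM SIGMETRICS}, 2016.

\bibitem{li}
Y.~Li, T.~Si~Salem, G.~Neglia, and S.~Ioannidis, ``Online caching networks with adversarial guarantees,'' \emph{Proc. ACM Meas. Anal. Comput. Syst.}, vol.~5, no.~3, 2021.

\bibitem{lmpr}
S.~Leonardi, A.~Marchetti-Spaccamela, A.~Presciutti, and A.~Ros\'en, ``On-line randomized call control revisited,'' \emph{SIAM J. Computing}, vol.~31, no.~1, 2001.

\end{thebibliography}
\end{document}
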